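# The Counting Power of MPNNs with Vertex- and Edge-Graphlets

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphlet MPNNs distinguish the same graphs as counts of pattern trees. We strengthen this characterization to an exact description of what they can count. Consider 2-connected vertex- and edge-graphlets, counted as subgraphs or as induced subgraphs, where no edge-graphlet is separated by its root edge. We prove that a graph motif parameter is determined by the resulting MPNNs, even with unboundedly many layers, if and only if it is a linear combination of pattern forest counts. For vertex embeddings, the number of layers matches the depth of the pattern trees exactly. We also obtain a decidable criterion for comparing any two such architectures.

## 1 Introduction

Classical Message-Passing Neural Networks (MPNNs) distinguish the same graphs as homomorphism counts of trees (Dvořák, 2010; Dell et al., 2018). Barceló et al. (2021) extended this to MPNNs with pattern counts on the vertices. Graphlet MPNNs (Anonymous, 2022) also allow counts on the edges, as in the Graph Substructure Networks (GSNs) of Bouritsas et al. (2021), and general counting conditions $\varphi,\psi$. With notation recalled below, the following is known.

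**Proposition 1** (Anonymous, 2022, Theorem 2 and Appendix A.1). *Two vertices are indistinguishable by $L$-layer $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs if and only if they agree on $\mathsf{hom}_{\varphi,\psi}(T^r,\cdot)$ for all pattern trees $T^r$ of depth at most $L$. Two graphs are indistinguishable by all $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs if and only if they agree on all unrooted pattern tree counts.*

Whatever these networks compute is therefore *some* function of infinitely many pattern tree counts. This does not tell us which substructures they can count, or whether a new graphlet adds anything. We show that, for substructure counts, the function can be taken to be linear and to involve an explicit finite set of patterns.

Such questions are settled for classical MPNNs, the Weisfeiler-Leman hierarchy and several related models (Roberson, 2022; Seppelt, 2024; Neuen, 2024; Lanzinger & Barceló, 2024; Zhang et al., 2024). Neuen & Seppelt (2026) treat clique-sums of certain subgraph-closed and minor-closed classes. In these settings, a combination of homomorphism counts is determined only if each of its terms is. This fails for GSNs. For example, 5-cycle features determine the number of 5-cycles but not the triangle count in its homomorphism expansion. For augmented MPNNs, the closest results are the partial redundancy criteria of Barceló et al. (2021), the cycle and clique separations of Papp & Wattenhofer (2022), and the comparison of a feature with its homomorphism basis by Jin et al. (2024).

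## 2 Graphlet MPNNs and motif parameters

Graphs are finite, simple and unlabelled, and 2-connected graphs have at least three vertices. An *arc* is an edge with a direction.

**Graphlet MPNNs.** Let $\mathcal P$ be a finite set of graphs with one root, and $\mathcal Q$ a finite set of graphs with two adjacent roots. The *vertex features* $\mathbf h(G,v)$ list, for each $P\in\mathcal P$, the number of root-preserving maps $P^r\to G^v$ satisfying $\varphi$. The *edge features* $\mathbf g(G,v,w)$ of an arc are defined likewise from $\mathcal Q$ and $\psi$.

Write $(G,v)\equiv_0(H,w)$ if the vertex features agree. Write $(G,v)\equiv_{L+1}(H,w)$ if $(G,v)\equiv_L(H,w)$ and some bijection between the neighborhoods preserves $\equiv_L$ and the edge features. This is indistinguishability by $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs with that many layers. Let $\equiv_\infty$ be the intersection of these relations, and write $G\equiv H$ if some bijection $V_G\to V_H$ preserves $\equiv_\infty$.

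**Admissible graphlets.** We call $(\mathcal P_\varphi,\mathcal Q_\psi)$ *admissible* if:

- whether a map from a given graphlet is counted depends only on the equalities and adjacencies among its values;
- the image of each counted map induces a 2-connected graph, which for edge-graphlets stays connected when the two root images are deleted; and
- $\mathbf g(G,w,v)$ is a fixed permutation of $\mathbf g(G,v,w)$.

For subgraph and induced subgraph counts, this holds when all graphlets are 2-connected, no edge-graphlet is separated by its roots, and $\mathcal Q$ is closed under exchanging roots. Cycles, cliques and 3-connected graphs qualify with any root edge. The condition may vary from graphlet to graphlet.

**Motif parameters.** A *motif parameter of order at most $k$* is a real linear combination of homomorphism counts from graphs with at most $k$ vertices (Curticapean et al., 2017). Subgraph and induced subgraph counts are examples. Rooted motif parameters are defined from rooted graphs. The MPNNs *count* $f$ if $G\equiv H$ implies $f(G)=f(H)$. They count a rooted $f$ *with $L$ layers* if $f$ is invariant under $\equiv_L$.

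## 3 Counting power of Graphlet MPNNs

**Pattern trees.** Start with a tree, the *backbone*. A *pattern tree* $T$ is obtained by attaching members of $\mathcal P$ to backbone vertices and members of $\mathcal Q$ to backbone edges, along their roots and with repetition allowed. A rooted pattern tree has its root in the backbone, and its depth is that of the backbone. The number $\mathsf{hom}_{\varphi,\psi}(T,G)$ counts the maps that are homomorphisms on the backbone and satisfy the relevant condition on each attached graphlet. A *pattern forest* is a possibly empty disjoint union of pattern trees, and its count is the product of theirs.

**Main result.**

**Theorem 2.** *Let $(\mathcal P_\varphi,\mathcal Q_\psi)$ be admissible, with graphlets on at most $k$ vertices, $k\ge3$. Let $f$ be a motif parameter of order at most $k$.*

- *If $f$ is rooted and $L\in\mathbb N\cup\{\infty\}$, the MPNNs count $f$ with $L$ layers if and only if $f$ is a linear combination of counts $\mathsf{hom}_{\varphi,\psi}(T^r,\cdot)$ of pattern trees of depth at most $L$.*
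- *If $f$ is unrooted, the MPNNs count $f$ if and only if $f$ is a linear combination of counts $\mathsf{hom}_{\varphi,\psi}(T,\cdot)$ of pattern forests.*

*In both cases it suffices to use patterns with at most $k$ backbone vertices, at most $k$ vertex-graphlets, and at most $k^k$ edge-graphlets on each backbone edge.*

For rational coefficients, whether $f$ can be counted is thus decidable: expand everything in induced subgraph counts and solve a finite linear system.

Edge-graphlets cause the main difficulty. A network can apply an arbitrary function to the edge features before aggregating, and changing the features of one edge generally changes those of nearby edges. The next result shows that arbitrary functions achieve no more than polynomials.

A *block* is $K_2$ or a 2-connected graph. Consider graphs $X$ with a vertex coloring $\kappa$, not necessarily proper, from a fixed finite set. A parameter is *block-linear of order at most $k$* if it is a linear combination of induced counts of colored blocks on at most $k$ vertices.

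**Proposition 3.** *Let the graphlets be as in Theorem 2. Let $\eta_{b,b'}$ be arbitrary real functions, one for each pair of colors, such that*
$$\ell(X)=\sum_{\text{arcs }(v,w)}\eta_{\kappa(v),\kappa(w)}\big(\mathbf g(X,v,w)\big)$$
*is block-linear of order at most $k$. Then the $\eta_{b,b'}$ can be replaced by polynomials of degree at most $k^k$ without changing $\ell$.*

The proofs are in the appendix. They borrow two classical ideas: using block counts as independent coordinates (Whitney, 1932), and eliminating unknown functions by finite differences, as in proofs of the Darmois-Skitovich theorem (Kagan et al., 1973). We also need to realize prescribed counts exactly. Sah et al. (2024) do this for unrooted counts by probabilistic means; our Lemma 8 is an elementary edge-rooted counterpart.

## 4 Looking ahead

**Comparing architectures.** Say that $\mathsf A$ *dominates* $\mathsf A'$ if $\mathsf A$-MPNNs distinguish all pairs of graphs that $\mathsf A'$-MPNNs distinguish. Anonymous (2022) asks how different Graphlet MPNNs compare. For admissible ones we have a full answer.

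**Corollary 4.** *Let $\mathsf A,\mathsf A'$ be admissible, and let $\mathbf h,\mathbf g$ be the features of $\mathsf A$. Then $\mathsf A$ dominates $\mathsf A'$ if and only if*

1. *every edge feature of $\mathsf A'$ is a linear function of $\mathbf g$; and*
2. *every vertex feature of $\mathsf A'$ has the form $\lambda\cdot\mathbf h(G,v)+\sum_{w\in N_G(v)}p(\mathbf g(G,v,w))$ for a vector $\lambda$ and a polynomial $p$.*

*This is decidable.*

**Corollary 5.** *Let $(\mathcal P,\mathcal Q)$ and $(\mathcal P',\mathcal Q')$ be admissible, using subgraph counts throughout or induced counts throughout. If the first dominates the second, then $\mathcal Q'\subseteq\mathcal Q$. Suppose further that no graphlet is separated by two adjacent vertices. Then domination holds if and only if $\mathcal Q'\subseteq\mathcal Q$ and every member of $\mathcal P'$ lies in $\mathcal P$ or arises from a member of $\mathcal Q$ by forgetting a root.*

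Hence every new admissible edge-graphlet strictly increases distinguishing power. Anonymous (2022) separates edge- from vertex-graphlets by an example for $C_4$.

**Limits of the characterization.** Neither connectivity assumption can be dropped from Theorem 2, even for subgraph counts.

- Take as vertex-graphlets the bowtie rooted at its center and the diamond rooted at a vertex of degree three. They determine $t(t-1)$, where $t$ is the number of triangles at the root. So $t(t-1)(t-2)$ is counted with zero layers. At the center of a friendship graph the features are $(4t(t-1),0)$, so this parameter is not a polynomial in them.
- Take as edge-graphlet the diamond rooted at its middle edge. Its feature is $t(t-1)$, where $t$ now counts triangles on the edge. One layer counts the sum of $t(t-1)(t-2)$ over incident edges. Consider $t$ triangles on a common edge, rooted at an end of that edge, with pendant edges raising the root's degree to $d$. All pattern trees of depth at most one give polynomials in $d$ and $t(t-1)$, and $t(t-1)(t-2)$ is not such a polynomial.

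Homomorphism counts of graphlets are generally not admissible, since their images can have cut vertices. We leave that case open.

## A Appendix

We write $\mathsf{ind}(F,G)$ for the number of induced embeddings that preserve any roots and colors. These functions are linearly independent for non-isomorphic $F$. Write $F'\prec F$ if $F'$ has fewer vertices than $F$, or equally many vertices and more edges.

By *sorting* maps, we mean grouping them according to the equalities and adjacencies among their values. This expands a count into induced counts. By admissibility, it expands each vertex feature, and each product of edge features at one arc, into induced counts of rooted blocks.

### A.1 Proof of main theorem

The "if" directions follow from Proposition 1. For the converses, suppose that the MPNNs count $f$. We treat both cases together, with $L=\infty$ in the unrooted case. Proposition 3 is proved independently in A.2.

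**Shapes.** The blocks *of* $F$ are its maximal subgraphs that are blocks. Let $\mathsf{blk}(F,G)$ count the homomorphisms that are induced embeddings on each block of $F$. By sorting, both $\mathsf{hom}(F,\cdot)$ and $\mathsf{blk}(F,\cdot)$ equal $\mathsf{ind}(F,\cdot)$ plus induced counts of graphs $F'\prec F$. Hence
$$f=\sum_F c_F\,\mathsf{blk}(F,\cdot),$$
over non-isomorphic graphs with at most $k$ vertices.

In the rooted case we may assume that all $F$ are connected. Indeed, replacing $G$ by $t$ disjoint copies leaves $f$ unchanged and multiplies the count of a graph with $j$ components by $t^{j-1}$. Take the constant term in $t$.

The *joints* of $F$ are its cut vertices, its isolated vertices, and its root if it has one. The *shape* $\tau$ of $F$ is the bipartite incidence forest between joints and blocks. Its block nodes are called *slots*, and $S_i$ is the set of joints adjacent to slot $i$. Automorphisms preserve the root and the two kinds of nodes.

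Let $\mathcal B[S]$ be the vector space spanned by the isomorphism types of blocks with distinct vertices marked by the elements of $S$. We identify a marked block with its induced count. For $w_i\in\mathcal B[S_i]$ put
$$\Big\langle\tau,\bigotimes_i w_i\Big\rangle(G)=\sum_x\prod_i w_i(G,x|_{S_i}),$$
where $x$ ranges over the root-preserving maps from the joints to $V_G$, and extend linearly.

A choice $\mathbf B=(B_i)$ of one marked block per slot gives a graph $F(\mathbf B)$ of shape $\tau$, with $\langle\tau,\bigotimes B_i\rangle=\mathsf{blk}(F(\mathbf B),\cdot)$. Two choices give isomorphic graphs exactly when they lie in one $\operatorname{Aut}\tau$-orbit. Therefore
$$f=\sum_\tau\frac{\langle\tau,\alpha_\tau\rangle}{|\operatorname{Aut}\tau|},\qquad \alpha_\tau=\sum_{\mathbf B}c_{F(\mathbf B)}\,|\operatorname{Stab}\mathbf B|\bigotimes_iB_i. \tag{1}$$

In the rooted case, the depth of a joint is the number of slots between it and the root. A slot is *far* if all its joints have depth at least $L$, and *near* otherwise. In the unrooted case all slots are near.

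A *vertex generator* is a vertex feature. An *edge generator* is the adjacency indicator times a product of at most $k^k$ edge features. From a generator we obtain elements of $\mathcal B[S_i]$ by summing out some roots and marking the remaining ones by $S_i$. Let $W_i$ be the span of these elements, using only vertex generators if $i$ is far.

**Lemma 6.** *For every shape $\tau$, we have $\alpha_\tau\in\bigotimes_iW_i$.*

This implies Theorem 2. Expand each $\alpha_\tau$ in (1) into tensor products of the spanning elements. Each slot becomes a vertex-graphlet or a backbone edge carrying edge-graphlets, so each term is a pattern forest count. There are at most $k$ slots. Slot $i$ adds at most $2-|S_i|$ backbone vertices, and every block filling it has at least that many unmarked vertices. This gives the size bounds. In the rooted case, a far slot with $W_i\neq0$ has a single joint and adds no backbone edge, so the depth is at most $L$.

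To prove Lemma 6 we need graphs in which vertices of one color look alike.

**Lemma 7.** *Let $X$ be a colored graph using every color, and let $m_b$ be positive integers. For every sufficiently divisible $J$ there is a colored graph $Y$, the union of $J$ edge-disjoint induced copies of $X$, such that:*

- *for any $x\in V_X$ and $y\in V_Y$ of the same color $b$, exactly $m_b$ copies send $x$ to $y$; and*
- *every 2-connected subgraph on at most $k$ vertices lies in one copy.*

*Proof.* Let $m=\prod_bm_b$. Take $m$ copy nodes and, for each color $b$, take $m/m_b$ color nodes. Distribute the copy nodes evenly among the nodes of color $b$. Join each copy node to its node of color $b$ by one link for each vertex of $X$ of color $b$.

By residual finiteness of free groups, this multigraph has a finite cover of constant degree and girth greater than $2k$. Let the lifted color nodes be the vertices of $Y$. Each lifted copy node places a copy of $X$ along its links. By the girth bound, copies embed, two copies share at most one vertex, and every cycle of length at most $k$ stays in one copy. Any two edges of a 2-connected graph lie on a common cycle, which gives the second property. Disjoint unions give all multiples of $J$. ∎

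*Proof of Lemma 6.* Fix $\tau$, a slot $i$, and a linear functional $\gamma$ on $\mathcal B[S_i]$ that vanishes on $W_i$. It suffices to show that applying $\gamma$ to the $i$th factor of $\alpha_\tau$ gives zero.

<u>Step 1: a polynomial for $f$.</u> Use as colors the joints, the slots, and a duplicate $a'$ of each $a\in S_i$. The *palette* of a slot $j$ is $S_j\cup\{j\}$, together with the duplicates if $j=i$. Introduce a variable $n_b$ for each color, and a variable $z_C$ for each colored block $C$ on at most $k$ vertices whose colors lie in one palette. Set $z_C=0$ for all other blocks. For a colored graph $F$ let
$$\mu(F)=\prod_{C\text{ block of }F}z_C\ \prod_{v\in V_F}n_{\kappa(v)}^{\,1-\beta(v)},$$
where $\beta(v)$ is the number of blocks containing $v$. Put $\hat f=\sum_Fc_F\sum_\kappa\mu(F,\kappa)$. Here $\kappa$ ranges over all colorings, except that in the rooted case the root must receive the color of the root joint.

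Apply Lemma 7 to a graph $X$ each of whose components uses one palette. Then $Y$ has $n_b=J/m_b$ vertices of color $b$ and block counts $z_C=J\,\mathsf{ind}(C,X)$. Exactly $z_C/n_b$ induced embeddings of $C$ send a given vertex of color $b$ to a given vertex of that color. Extending maps one block at a time gives $\mathsf{blk}(F,Y)=\mu(F)$ for colored $F$ on at most $k$ vertices. So $\hat f$ evaluates to $f(Y)$. In the rooted case it evaluates to the sum of $f(Y,v)$ over the vertices of the root color.

<u>Step 2: invisible changes.</u> Call two graphs $X,X'$ colored from the palette of $i$ *matched* if:

- for each color, the sum of $\mathbf h$ over the vertices of that color is the same in both; and
- if $i$ is near, they have the same multiset of triples $(\kappa(v),\kappa(w),\mathbf g(v,w))$ over all arcs.

Let $X_0$ consist of one isolated vertex of each color and any numbers of disjoint copies of the blocks indexing our variables. Apply Lemma 7 to $X_0\sqcup X$ and $X_0\sqcup X'$, with the same $m_b$ and $J$, to get $Y$ and $Y'$.

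By admissibility, edges keep their features and vertex features add up over the copies. So vertex features depend only on the color, and agree in $Y$ and $Y'$. The multiset of pairs (neighbor color, edge features) at a vertex also depends only on its color. It agrees in $Y$ and $Y'$ for all colors if $i$ is near, and for all colors outside the palette of $i$ if $i$ is far.

If $i$ is near, equally colored vertices are therefore $\equiv_\infty$-equivalent, and $Y\equiv Y'$. If $i$ is far, call two colors adjacent when they share a palette. By induction on $t$, equally colored vertices are $\equiv_t$-equivalent whenever their color has distance at least $t$ from the palette of $i$. The root color has distance at least $L$. In either case,
$$\hat f\big((J/m_b)_b,\;Jz(X_0)+Jz(X)\big)=\hat f\big((J/m_b)_b,\;Jz(X_0)+Jz(X')\big),$$
where $z(X)=(\mathsf{ind}(C,X))_C$.

Both sides are Laurent polynomials in $J$, so they also agree at $J=1$. The matrix $(\mathsf{ind}(C,C'))$ is triangular and invertible, so no nonzero polynomial vanishes on all $z(X_0)$. The $m_b$ are arbitrary as well. Hence $\hat f$ is invariant under translation by $z(X)-z(X')$. Its derivative therefore vanishes along the span $D$ of these vectors over all matched pairs.

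<u>Step 3: the annihilator of $D$.</u> Let $\ell$ be a block-linear parameter of order at most $k$, on the palette of $i$, that agrees on all matched pairs. The statistics defining "matched" are integer valued and additive over components. They define a linear map on formal combinations of connected colored graphs. Its kernel is spanned by integer vectors, that is, by differences of matched graphs. So $\ell$ factors through this map:
$$\ell(X)=\sum_v\lambda_{\kappa(v)}\cdot\mathbf h(X,v)+\sum_{(v,w)}\eta_{\kappa(v),\kappa(w)}\big(\mathbf g(X,v,w)\big),$$
where the second sum is absent if $i$ is far. The first sum is block-linear of order at most $k$, hence so is the second. By Proposition 3 we may take the $\eta$ to be polynomials of degree at most $k^k$. Thus $\ell$ is a linear combination of parameters $w_{\bar b}$, obtained by summing a generator $w$ allowed at $i$ over all root tuples with colors $\bar b$.

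<u>Step 4: a direction in $D$.</u> For an $S_i$-marked block $B$ and $\epsilon\subseteq S_i$, define a colored block $B_\epsilon$. The vertex marked $a$ gets color $a'$ if $a\in\epsilon$ and color $a$ otherwise. Unmarked vertices get color $i$. Define a functional $\delta$ on block-linear parameters of any order by
$$\delta\big(\mathsf{ind}(B_\epsilon,\cdot)\big)=(-1)^{|\epsilon|}\gamma(B),$$
and by zero on all other colored blocks.

We claim that $\delta(w_{\bar b})=0$. Expand $w$ into rooted blocks, so that $w_{\bar b}$ sums over their colorings extending $\bar b$. If some $a\in S_i$ has neither $a$ nor $a'$ in $\bar b$, exchanging these two colors cancels the nonzero terms in pairs. Otherwise, only the coloring that gives all non-roots color $i$ can contribute. Then $\delta(w_{\bar b})$ is zero or $\pm\gamma(w')$, where $w'\in W_i$ arises from $w$ by summing out the roots of color $i$. This proves the claim.

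By Step 3 and finite-dimensional duality, the restriction of $\delta$ to order at most $k$ lies in $D$. Hence
$$\sum_{B,\epsilon}(-1)^{|\epsilon|}\gamma(B)\,\frac{\partial\hat f}{\partial z_{B_\epsilon}}=0. \tag{2}$$

<u>Step 5: extracting a coefficient.</u> Fix marked blocks $B_j$ on at most $k$ vertices for $j\ne i$. Color their marked vertices by the marks and the others by $j$. Let
$$\nu=\prod_{j\ne i}z_{B_j}\prod_{a\text{ joint}}n_a^{\,1-\deg_\tau a}.$$
Suppose that a colored graph $F$ occurring in $\hat f$ has $\mu(F)=\nu z_{B_\epsilon}$. Its number of vertices of color $b$ is the exponent of $n_b$ plus the number of occurrences of $b$ in its blocks. For a joint $a$, this is $0$ if $a\in\epsilon$ and $1$ otherwise. But each $a\in S_i$ is the root color or occurs in some $B_j$. So $\epsilon=\emptyset$.

The same count shows that $F$ consists of the given blocks glued at their joints. That is, $F$ is $F(\mathbf B)$ with $B_i=B$, colored by joints and slots. The number of colorings of $F(\mathbf B)$ isomorphic to this one is
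$$|\operatorname{Aut}F(\mathbf B)|\Big/\prod_j|\operatorname{Aut}B_j|=|\operatorname{Stab}\mathbf B|.$$
Moreover, $z_{B_\emptyset}$ does not occur in $\nu$, because two slots share at most one joint. So the coefficient of $\nu$ in (2) gives
$$\sum_B\gamma(B)\,c_{F(\mathbf B)}\,|\operatorname{Stab}\mathbf B|=0,$$
as required. ∎

### A.2 Proof of Proposition 3

All graphs here are colored. Constants in $O(\cdot)$ depend only on $k$ and the number of colors. The *type* of an arc is the pair of its colors.

**Primes.** For edge-rooted graphs $Y,Z$ of the same type, $Y\oplus Z$ is obtained by identifying their root arcs. We repeatedly use the following fact.

(∗) A 2-connected subgraph of $Y\oplus Z$ with non-root vertices on both sides contains both roots.

A *prime* is an edge-rooted 2-connected graph on at most $k$ vertices that stays connected when its roots are deleted. We write $|P|$ for its number of vertices. For an arc $e$ of $X$, let $\theta_P(X,e)$ count the vertex sets that induce a copy of $P$ rooted at $e$. The vector $\theta(X,e)$ is indexed by the primes of the type of $e$. We omit $e$ when it is the root. Since a prime lies on one side of a gluing,
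$$\theta(Y\oplus Z)=\theta(Y)+\theta(Z).$$

By admissibility, $\mathbf g=\Gamma\theta$ for an integer matrix $\Gamma$ depending on the type. Put $\chi=\eta\circ\Gamma$, suppressing types and extending $\eta$ arbitrarily if needed. By averaging, we may assume that the two arcs of each edge contribute equally to $\ell$.

**Lemma 8.** *There is a constant $C$ with the following property. For each type and each power of two $N$, there is an edge-rooted graph $R$ such that every integer vector $v$ with $|v_P|\le N^{|P|-2}$ for all $P$ satisfies $\theta(R)+v=\theta(Y)$ for some $Y$. Both $R$ and $Y$ have at most $CN$ vertices.*

*Proof.* Fix a prime $P$ and $j\ge0$. For a set $U$ of non-root vertices of $P$, delete $U$ and replace every other non-root vertex by $2^j$ independent twins. Let $A_{P,j}$ be the $\oplus$-sum of these graphs over even $|U|$, and $A'_{P,j}$ the sum over odd $|U|$. Both have $O(2^j)$ vertices.

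By inclusion-exclusion, $u_{P,j}=\theta(A_{P,j})-\theta(A'_{P,j})$ counts the primes that meet every twin class. Its $P$-coordinate is $2^{j(|P|-2)}$. It vanishes at all other primes on at most $|P|$ vertices. Each $P'$-coordinate is $O(2^{j(|P'|-2)})$.

Suppose that $|v_P|\le2^{(j+1)(|P|-2)}$ for all $P$. Process the primes by increasing size, subtracting an integer multiple $t_{P,j}u_{P,j}$ to bring $v_P$ into $[0,2^{j(|P|-2)})$. After dividing coordinate $P$ by $2^{j(|P|-2)}$, this is a unitriangular system with bounded entries. So $|t_{P,j}|\le t_0$ for an integer $t_0$ independent of $j$.

Doing this for $j=\log_2N,\dots,0$ reduces $v$ to zero. Let $R$ be the $\oplus$-sum of $t_0$ copies of each $A_{P,j}$ and $A'_{P,j}$. Let $Y$ use $t_0+t_{P,j}$ and $t_0-t_{P,j}$ copies, respectively. The sizes are $O(\sum_j2^j)=O(N)$. ∎

Adding to each $R$ the reversal of the graph for the opposite type, we may assume that the choice of $R$ is compatible with reversing arcs.

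**Lemma 9.** *Let $e'$ be an arc of $Y$ that is not on its root edge. As a function of $Z$, the count $\theta_P(Y\oplus Z,e')$ is a polynomial of degree at most $k$ in the $\theta_{P'}(Z)$ with $|P'|<|P|$.*

*Proof.* An edge-rooted block $Q$ on at most $k$ vertices is a sum $P_1\oplus\dots\oplus P_t$ of $t\le k$ primes. By sorting, $\prod_j\mathsf{ind}(P_j,Z)$ equals $\mathsf{ind}(Q,Z)$ plus counts of edge-rooted blocks $Q'\prec Q$. By induction, $\mathsf{ind}(Q,Z)$ is a polynomial of degree at most $k$ in the $\theta_{P'}(Z)$ with $|P'|\le|Q|$.

By (∗), a copy of $P$ at $e'$ that leaves $Y$ meets $Z$ in an edge-rooted block $Q$. We have $|Q|<|P|$, since $e'$ has an end outside $Z$. The number of ways to complete a copy of $Q$ to a copy of $P$ within $Y$ does not depend on $Z$. ∎

**Towers.** For $3\le j\le k+1$ define
$$q_j=(k+1)^{k+1-j},\qquad d_3=k,\qquad d_{j+1}=d_j+q_j+1,$$
and let $M=d_{k+1}$. Fix a sufficiently large power of two $N$.

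A *tower* is built from a *base* graph by gluing $M$ edge-rooted graphs, called *pages*, onto each edge, then $M$ pages onto each new edge, and so on indefinitely. The base and the pages are its *pieces*, and each must have at most $CN$ vertices. A *defect* is a page that is not a copy of $R$. A *branch* is a page together with everything above it.

The base, with its vertices and edges, has generation $0$. A page on an edge of generation $s$ has generation $s+1$, as do its new vertices and edges. *Truncating at $s$* deletes all later generations and leaves a finite graph.

**Lemma 10.** *Let $e$ be an edge of generation $s$ in a tower, and let $U_0$ be a vertex set containing its ends. For $t\le k$, there are $O(N^{t-|U_0|})$ sets $U\supseteq U_0$ of size $t$ that induce 2-connected graphs. Their vertices have generation at most $s+k$.*

*Proof.* Let $e\subseteq U'\subsetneq U$. We claim that some vertex of $U\setminus U'$ lies in a piece that has an edge inside $U'$.

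The incidence graph of edges and pieces is a tree. Pick $x\in U\setminus U'$ and a shortest path $e=e_0,Y_1,e_1,\dots,e_{m-1},Y_m$ to a piece containing $x$. By (∗), every $e_j$ lies in $U$. The first $e_j$ not contained in $U'$ supplies the required vertex. If there is none, $x$ does.

So $U$ can be grown from $U_0$ with $O(N)$ choices per vertex, since each edge lies in $M+1$ pieces. When $U$ is grown from $e$, each step raises the largest generation by at most one. ∎

Define the boxes
$$\mathcal D_j=\{v\text{ integer}:\ |v_P|\le N^{|P|-5/2}\text{ for all }P,\ \ v_P=0\text{ if }|P|<j\}.$$

**Lemma 11.** *Consider a defect-free branch on an arc $e$, and let $v\in\mathcal D_3$. The branch can be replaced by one with at most one defect so that $\theta$ at $e$ changes by exactly $v$.*

*Proof.* Let $Y^*$ be the branch with bottom page $Y$ and no defects above it. A prime at the root of $Y^*$ meets $Y$ in a prime. Indeed, by (∗) it contains every edge of $Y$ above which it has a vertex, and paths above such an edge can be shortcut along it.

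The number $\Pi_{PP'}$ of copies of $P$ that meet $Y$ in a given copy of $P'$ does not depend on $Y$. Hence $\theta(Y^*)=\Pi\,\theta(Y)$. The integer matrix $\Pi$ is unitriangular with respect to size, and $\Pi_{PP'}=O(N^{|P|-|P'|})$ by Lemma 10. Its inverse has the same properties. Thus $(\Pi^{-1}v)_P=O(N^{|P|-5/2})$, and Lemma 8 provides $Y$ with $\theta(Y)=\theta(R)+\Pi^{-1}v$. ∎

**Lemma 12.** *Let $3\le j\le k+1$, and let $e$ be an arc of a tower $T$ with at most $d_j$ defects. On $\theta(T,e)+\mathcal D_j$, the function $\chi$ agrees with a polynomial of degree less than $q_j$.*

*Proof.* We use downward induction on $j$.

<u>Base case.</u> The box $\mathcal D_{k+1}$ is a single point.

<u>Inductive step.</u> Let $j\le k$ and $q=q_j$. Choose $v_0\in\mathcal D_j$ and coordinate unit vectors $v_1,\dots,v_q\in\mathcal D_j$. There are at least $M-d_j\ge q+1$ defect-free branches on $e$. By Lemma 11, modify one of them to add $v_0$. Use $q$ others as *switches*, where switch $t$ is either unchanged or modified to add $v_t$. This gives towers $T_\epsilon$, $\epsilon\in\{0,1\}^q$, with at most $d_{j+1}$ defects and
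$$\theta(T_\epsilon,e)=\theta(T,e)+v_0+\sum_t\epsilon_tv_t.$$

Let $s$ be the generation of $e$, and let $X_\epsilon$ be $T_\epsilon$ truncated at $s+2k$. Since $q>k$, every set of at most $k$ vertices misses the non-root vertices of some switch. Hence
$$\sum_\epsilon(-1)^{|\epsilon|}\ell(X_\epsilon)=0. \tag{3}$$

Expand (3) as a sum over arcs. An arc $e'$ not on the edge $e$ lies outside all switches or in one state of one switch. So it is present on a subcube of dimension at least $q-1$. We show that its contributions cancel.

If $e'$ has generation greater than $s+k$, no prime at $e'$ contains $e$, by Lemma 10. By (∗), $\theta(X_\epsilon,e')$ is then constant on the subcube.

Otherwise, $\theta(X_\epsilon,e')=\theta(T_\epsilon,e')$ by Lemma 10. Write $X_\epsilon=Y\oplus Z_\epsilon$ along $e$, where $Z_\epsilon$ consists of the switches not containing $e'$. The vector $\theta(Z_\epsilon)$ is affine in $\epsilon$, and constant on primes of size less than $j$. By Lemma 9, $\theta(X_\epsilon,e')$ is a polynomial of degree at most $k$ in $\epsilon$, and constant on primes of size at most $j$.

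Every prime at $e'$ that leaves $Y$ contains the ends of both $e$ and $e'$, which are at least three vertices. So its $P$-coordinate varies by $O(N^{|P|-3})$, by Lemma 10. All its values thus lie in $\theta(T_{\epsilon_0},e')+\mathcal D_{j+1}$, for any fixed $\epsilon_0$ in the subcube. By induction, $\chi(\theta(X_\epsilon,e'))$ has degree at most $k(q_{j+1}-1)<q-1$ in $\epsilon$. Its alternating sum vanishes.

Only the two arcs of $e$ remain in (3), and they contribute equally. With $\Delta_v$ denoting the finite difference in direction $v$, we get
$$\Delta_{v_1}\cdots\Delta_{v_q}\chi\big(\theta(T,e)+v_0\big)=0.$$
All differences of order $q$ therefore vanish on the box. Newton's interpolation formula gives the claim. ∎

**One polynomial for each type.** Let $p$ be the polynomial given by Lemma 12, with $j=3$, at the base arc of the defect-free tower over a single edge. Its degree is less than $q_3\le k^k$.

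For $u$ in a fixed integer basis of $\ker\Gamma$, the polynomial $p(\theta+u)-p(\theta)$ vanishes on a box whose sides exceed its degree, as $N$ is large. So it is zero. Hence $p=\tilde p\circ\Gamma$ for a polynomial $\tilde p$ of degree less than $q_3$.

We claim that
$$\chi(\theta(T,e))=p(\theta(T,e)) \tag{4}$$
for every arc $e$ of generation at most $k$ in a defect-free tower $T$.

Declare the piece that introduced $e$ to be the base. Since every edge lies in $M+1$ pieces, the result is again a tower. Only the pieces on the path to the old base can be defects, so there are at most $k=d_3$ of them. Now delete the base vertices outside $e$ one at a time, each with everything above its incident edges. The process ends at the defect-free tower over $e$.

By (∗), each prime lost in a step contains the deleted base vertex. So $\theta_P$ at $e$ changes by $O(N^{|P|-3})$ per step. The boxes $\theta+\mathcal D_3$ of consecutive towers thus overlap in a box with all sides longer than $q_3$. Their polynomials from Lemma 12 must coincide. This proves (4).

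**From towers to all graphs.** By sorting,
$$\ell'(X)=\ell(X)-\sum_{\text{arcs }e}p(\theta(X,e))$$
is block-linear of order at most $kq_3$. We may assume $kq_3\le CN$.

For $X$ with at most $CN$ vertices, let $X^+$ be its defect-free tower truncated at $2k$. By (4) and Lemma 10, arcs of generation at most $k$ contribute zero to $\ell'(X^+)$. Primes at later arcs stay above a single base edge, by (∗) and Lemma 10. Hence $\ell'(X^+)$ is a sum, over the edges of $X$, of constants that depend only on their colors.

Suppose that a 2-connected graph has a nonzero coefficient in $\ell'$, and let $X$ be one with the most vertices. Since $|V_X|\ge3$, the preceding paragraph gives
$$\sum_{U\subseteq V_X}(-1)^{|V_X\setminus U|}\,\ell'(X[U]^+)=0. \tag{5}$$
An induced block of $X^+$ survives this alternating sum only if it lies in no $X[U]^+$ with $U\ne V_X$. By (∗), such a block contains $V_X$. If its coefficient is nonzero, it equals $X$ by maximality. So the left side of (5) is $|\operatorname{Aut}X|$ times the coefficient of $X$, a contradiction.

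Thus $\ell'$ is a combination of colored edge counts. Adding suitable constants to the polynomials $\tilde p$ completes the proof. ∎

### A.3 Proofs of the comparisons

*Proof of Corollary 4.* The conditions are sufficient, because one layer of $\mathsf A$ then recovers all features of $\mathsf A'$.

Conversely, suppose that $\mathsf A$ dominates $\mathsf A'$, and let $k$ be three more than the largest graphlet size. For an edge feature $g'$ and a vertex feature $h'$ of $\mathsf A'$, the parameters
$$\sum_{(v,w)}g'(v,w)\deg(v)\deg(w)^2\qquad\text{and}\qquad\sum_vh'(v)\deg(v)$$
are counted by $\mathsf A'$, and hence by $\mathsf A$. Each involves a single shape. Their tensors in (1) are
$$2\,g'\otimes K_2\otimes K_2\otimes K_2\qquad\text{and}\qquad h'\otimes K_2+K_2\otimes h'.$$

Apply Lemma 6. Since $h'$ has no $K_2$ term, the second tensor gives condition 2 with $\deg p\le k^k$. The first shows that $g'$ is a polynomial in $\mathbf g$. On a $t$-fold sum $Y\oplus\dots\oplus Y$, all edge features at the root are multiplied by $t$. Comparing the coefficients of $t$ gives condition 1. With the degree bound, both conditions are finite linear systems in induced counts. ∎

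*Proof of Corollary 5.* The count of a graphlet $Q$ is $\mathsf{ind}(Q,\cdot)$ plus counts of graphs $Q'\prec Q$. Counts of distinct edge-graphlets are therefore linearly independent, so condition 1 says that $\mathcal Q'\subseteq\mathcal Q$.

Now suppose that no graphlet is separated by two adjacent vertices. The functions in condition 2 are spanned by the vertex features and the neighborhood sums of products of edge features. Each spanning function is $\mathsf{ind}(F^r,\cdot)$ plus $\prec$-smaller terms. Here $F$ lies in $\mathcal P$, or $F=Q_1\oplus\dots\oplus Q_t$ with $Q_j\in\mathcal Q$, $t\geq 0$, and one root forgotten.

For $t\ge2$, the common edge is the only edge whose ends separate $F$. So in every case $F^r$ determines the spanning function, and leading terms of distinct spanning functions cannot cancel. If the count of $P'\in\mathcal P'$ lies in their span, then $P'$ is one of the graphs $F^r$. Since $P'$ is 2-connected and has no separating edge, either $P'\in\mathcal P$ or $t=1$.

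Conversely, summing an edge feature over a neighborhood gives the count of the graphlet with one root forgotten. ∎
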